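# Minimax Optimal Ordering in Discounted Inventory Systems with Observed Demand of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a lost-sales inventory system with linear costs, no lead time, and observed i.i.d. demand whose law is unknown and has a finite mean. For every discount factor $\alpha$ and every number of past observations, we give an exact variational formula for the smallest worst-case regret and construct a policy that attains it. This covers the absolute regret when demand has a known bound, and the ratio to the optimal cost when the unit ordering cost is positive. With no past data and no initial stock, the best ratio is $1+C\sqrt{1-\alpha}+O(1-\alpha)$ as $\alpha\uparrow1$, with an explicit $C$. For each demand law we also determine the expected uniform error of empirical value iteration, up to factors that depend only on the unit costs.

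**Keywords:** discounted cost, inventory systems, adaptive policies, minimax regret, empirical value iteration

**AMS subject classifications:** 90B05, 93E20, 62C20

## 1. Introduction

A manager who stocks a durable product chooses the order $q_t$ before seeing the demand $D_t$, and keeps whatever is not sold:
$$I_{t+1}=(I_t+q_t-D_t)^+ .$$
With linear costs and a known demand law, it is optimal to order up to a fixed quantile [16]. With an unknown law, this quantile must be learned while the system runs. An overestimate cannot simply be withdrawn, because stock leaves only through sales.

Minjárez-Sosa [11] treats the discounted problem when demand has a density below a known envelope with finite second moment. His Theorems 5.1 and 5.3 state that value iteration with projected density estimates converges in mean in a weighted norm, and that an accumulation point of the resulting base-stock rules is optimal. No rate is given. Moreover, the limiting rule is not available at any finite time, so the cost of learning while ordering is left open.

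Other work bounds this cost up to multiplicative factors. Regret bounds with carry-over are known for gradient methods [5, 10] and for the empirical quantile [7]. Pineci and Xu [14] reduce a more general problem to online optimization with switching costs, under a positivity assumption on demand. For offline problems with bounded demand and a finite horizon, Qin, Simchi-Levi and Zhu [15] obtain sharp worst-case orders for learning policies and values. Chen, Isik and Milz [2] prove limit theorems for empirical discounted value functions in compact models.

Exact results are known for a single period. Besbes and Mouchtaki [1] find the minimax relative regret of a newsvendor with $n$ observations; see [3, 8] for related analyses. They point out that the sequential literature contains no characterization of exact optimal performance, and we know of none obtained since for a system with carry-over.

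We give such a characterization for the model of [11], and we remove the assumptions on the density.

* Theorem 5.1 strengthens the convergence theorems of [11]. Assuming only a finite mean, it gives almost sure convergence in the unweighted supremum norm, with matching upper and lower bounds on the expected error.
* Theorem 5.2 turns any sequence of estimated base-stock levels into a feasible policy. Carry-over then costs at most an additive constant.
* Theorem 5.3, the main result, identifies the minimax regret over all policies, for every discount factor and sample size. It gives a policy attaining this value whenever it is finite. The problem of [1] is the case of zero discount factor and zero ordering cost.
* Theorem 5.4 evaluates the minimax regret asymptotically and gives a simple policy with the same expansion.

For instance, let the unit ordering, shortage and holding costs satisfy $0<c<b$ and $h>0$. With no past data and no initial stock, the best ratio to the optimal cost that can be guaranteed over all laws with finite mean is
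$$1+\frac{\sqrt{5\sqrt5-11}}{2}\cdot\frac{b+h-c}{b}\sqrt{\frac{(b-c)(1-\alpha)}{h}}+O(1-\alpha),\qquad \alpha\uparrow1. \tag{1}$$
The usual policy of ordering up to the empirical quantile has worst-case ratio at least $1+\alpha h/b$ (Remark 5.5).

Our approach splits the stock into layers indexed by $z\ge0$, each facing the Bernoulli demand $1\{D_t>z\}$. Writing a one-period cost as an integral over levels, and reducing to Bernoulli laws, are ideas we take from [1]. A different decomposition into units is used for known demand in [12]. Two steps are new here. Revising a layer only after a demand has reached it respects carry-over, and no other policy can do better in the worst case.

Section 2 describes the model, Section 3 treats a known law, and Section 4 contains the statistical estimates. The main results are stated in Section 5 and proved in Section 6. Section 7 discusses their scope.

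## 2. The inventory model

Let $I_t\ge0$ be the stock at the start of period $t$, let $q_t\ge0$ be the order, and put $Y_t=I_t+q_t$. Then $I_{t+1}=(Y_t-D_t)^+$. The demands are observed and i.i.d., with an unknown law $F$ on $[0,\infty)$ of finite mean $\mu$. We write $\bar F(z)=P(D>z)$ and $S_t=D_0+\dots+D_{t-1}$.

The manager also holds $n\ge0$ earlier observations $D_{-n},\dots,D_{-1}$ of the same sequence. A policy $\gamma$ chooses $q_t$ as a measurable function of $I_0$, the demands before period $t$, and possibly an independent random seed. Its cost from $I_0=I$ is
$$V(\gamma,I)=E\sum_{t\ge0}\alpha^t\left[cq_t+h(Y_t-D_t)^++b(D_t-Y_t)^+\right].$$
Throughout, $h>0$, $b>c\ge0$, $0\le\alpha<1$ and $0^0=1$. For a given $F$, the optimal cost is $V^*(I)=\inf_\gamma V(\gamma,I)$, and the normalized regret is
$$R(\gamma,F,I)=(1-\alpha)\left[V(\gamma,I)-V^*(I)\right].$$
We use the constants
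$$\kappa=b+h-\alpha c,\qquad \theta=\frac{h+(1-\alpha)c}{\kappa}\in(0,1),$$
which satisfy $\kappa(1-\theta)=b-c$.

To treat several worst-case criteria together, fix $M\in(0,\infty]$ and a continuous function $w:[0,1]\to[0,\infty)$ that is positive on $(0,1)$. If $M=\infty$, we require $w(p)=O(p)$ as $p\to0$. Let $\mathcal F_M$ be the set of laws with finite mean and $P(D\le M)=1$, and put
$$\|F\|_w=\int_0^M w(\bar F(z))\,dz .$$
Let $\Lambda(\gamma)$ be the least $\lambda\ge0$ such that
$$R(\gamma,F,I)\le\lambda\|F\|_w\qquad\text{for all }F\in\mathcal F_M,\ I\ge0, \tag{2}$$
with $\Lambda(\gamma)=\infty$ if there is none. The *minimax regret* is $\Lambda^*=\inf_\gamma\Lambda(\gamma)$. The two main cases are the following.

**(A) Absolute regret.** Here $M<\infty$ and $w\equiv1$, so $\|F\|_w=M$.

**(R) Relative regret.** Here $M=\infty$ and $w(p)=bp-\kappa(p-\theta)^+$. This function is concave, with $w(0)=0$, $w(\theta)=b\theta$ and $w(1)=c$. Section 3 shows that $\|F\|_w=(1-\alpha)V^*(0)$. At $I=0$, inequality (2) therefore reads $V(\gamma,0)\le(1+\lambda)V^*(0)$.

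## 3. Dynamic programming under the true distribution

Define
$$G(y)=cy+(h-\alpha c)E(y-D)^++bE(D-y)^+=b\mu+\kappa\int_0^y(\theta-\bar F(z))\,dz .$$
This function is convex and tends to infinity. Its smallest minimizer is $K^*=\min\{z\ge0:\bar F(z)\le\theta\}$, and its minimum is
$$G^*=\int_0^\infty\left[b\bar F(z)-\kappa(\bar F(z)-\theta)^+\right]dz .$$
Put $\Delta=G-G^*$. Parts (a) and (b) of the next lemma are classical [16].

**Lemma 3.1** *(a) Every policy satisfies $V(\gamma,I)=-cI+\sum_t\alpha^tEG(Y_t)$.*

*(b) If $\Delta(K)=0$, the base-stock policy $Y_t=I_t\vee K$ is optimal. Moreover,*
$$V^*(I)=-cI+\frac{G^*}{1-\alpha}+U(I),\qquad U(I)=\sum_{t\ge0}\alpha^tE\Delta\big(K^*\vee(I-S_t)\big). \tag{3}$$

*(c) Let $Z_t\ge0$ be known at the start of period $t$, with $Z_{t+1}\ge Z_t-D_t$. Then the policy $Y_t=I_t\vee Z_t$ satisfies*
$$R(\gamma,F,I)\le(1-\alpha)\sum_{t\ge0}\alpha^tE\Delta(Z_t),\qquad I\ge0 .$$

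**Proof.** (a) If $\sum_t\alpha^tEY_t<\infty$, substitute $q_t=Y_t-I_t$ and $I_{t+1}=(Y_t-D_t)^+$, regroup, and use the independence of $D_t$ and $Y_t$. Otherwise both sides are infinite, since $h>0$.

(b) Every policy has $Y_t\ge I-S_t$. By convexity, $\Delta(Y_t)\ge\Delta(K\vee(I-S_t))$, and the base-stock policy gives equality.

(c) By induction, $Y_t=a\vee Z_t$ with $a=I-S_t$. By (a) and (b), it suffices to check that
$$\Delta(a\vee Z_t)\le\Delta(Z_t)+\Delta(a\vee K^*).$$
This is clear if $Z_t\ge a$. If $Z_t<a$, then $\Delta(a)\le\Delta(Z_t)$ when $a\le K^*$, and $\Delta(a)=\Delta(a\vee K^*)$ otherwise. ∎

The function $U$ vanishes on $[0,K^*]$. It is convex and nondecreasing, with slope at most $\kappa\theta/(1-\alpha)$. Hence $V^*$ is convex with slopes in $[-c,\bar h]$, where $\bar h=h/(1-\alpha)$. Set
$$f_y(s)=h(y-s)^++b(s-y)^++\alpha V^*((y-s)^+),\qquad H(y)=cy+Ef_y(D).$$
From (3) and the identity $U(I)=\Delta(K^*\vee I)+\alpha EU((I-D)^+)$ we obtain
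$$H(y)=\frac{G^*}{1-\alpha}+\Delta(y)+\alpha EU((y-D)^+),\qquad V^*(I)=\min_{y\ge I}H(y)-cI. \tag{4}$$

The loss from holding a fraction $x\in[0,1]$ of a layer that is demanded with probability $p$ is $\kappa\ell(p,x)$, where
$$\ell(p,x)=(\theta-p)^+x+(p-\theta)^+(1-x)=(p-\theta)^++(\theta-p)x .$$

**Lemma 3.2** *If $x:[0,\infty)\to[0,1]$ is measurable and $y=\int_0^\infty x(z)\,dz<\infty$, then*
$$\Delta(y)\le\kappa\int_0^\infty\ell(\bar F(z),x(z))\,dz,$$
*with equality for $x(z)=1\{z<y\}$.*

**Proof.** The equality follows from the formulas for $G$ and $G^*$. For general $x$, the function $x(z)-1\{z<y\}$ has integral zero. Hence the right side minus the left side equals
$$\kappa\int_0^\infty\big(\bar F(y)-\bar F(z)\big)\big(x(z)-1\{z<y\}\big)\,dz .$$
Both factors are nonpositive for $z<y$ and nonnegative for $z\ge y$. ∎

## 4. Estimation of the demand distribution

The first estimate is used for value functions. Let $\bar D_t=S_t/t$ and $\varepsilon_t=E|\bar D_t-\mu|$. Let $\mathcal C$ be the class of convex, nondecreasing, 1-Lipschitz functions on $[0,\infty)$, and put
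$$\delta_t=\sup_{g\in\mathcal C}\Big|\frac1t\sum_{i=0}^{t-1}g(D_i)-Eg(D)\Big| .$$
Up to a constant, each $g\in\mathcal C$ is a mixture, of mass at most one, of the functions $(s-a)^+$ with $a\ge0$. The supremum can thus be restricted to these functions with $a$ rational, so it is measurable.

**Lemma 4.1** *We have $\delta_t\to0$ almost surely, and $E\delta_t\le8\varepsilon_t$.*

**Proof.** Let $\bar F_t$ be the empirical tail function. Then
$$\delta_t\le\int_0^\infty|\bar F_t-\bar F|\,dz=\bar D_t-\mu+2\int_0^\infty(\bar F-\bar F_t)^+dz .$$
This tends to zero by the strong law, the Glivenko–Cantelli theorem and dominated convergence.

Let $\epsilon_i$ be independent random signs. Symmetrization [9] gives
$$tE\delta_t\le2E\sup_{g\in\mathcal C}\Big|\sum_i\epsilon_i\big(g(D_i)-g(\mu)\big)\Big| .$$
Discard the terms with $D_i=\mu$ and write $g(D_i)-g(\mu)=u_i(D_i-\mu)$. By convexity, $u_i\in[0,1]$ is nondecreasing in $D_i$. Since $u_i=\int_0^11\{u_i>a\}\,da$, the sum is an average of partial sums of the terms $\epsilon_i(D_i-\mu)$, arranged by decreasing $D_i$.

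By Lévy's inequality [9], for independent symmetric summands the largest absolute partial sum has mean at most twice that of the absolute full sum. Applying this conditionally on the demands gives
$$tE\delta_t\le4E\Big|\sum_i\epsilon_i(D_i-\mu)\Big|\le4E\Big|\sum_i(D_i-D_i')\Big|\le8t\varepsilon_t .$$
Here $(D_i')$ is an independent copy of $(D_i)$, and the middle step uses Jensen's inequality and symmetry. ∎

The second estimate concerns a single layer. Let $B_s$ be binomial with parameters $s$ and $p$, and let $\sigma_p=\sqrt{p(1-p)}$. For $0<u<1$ define
$$e_s(p,u)=\begin{cases}P(B_s>us),&p<u,\\ P(B_s\le us),&p\ge u,\end{cases}\qquad \bar e(p,u)=(1-\alpha)\sum_{t\ge0}\alpha^te_{n+t}(p,u).$$
Let $\tau\ge0$ be a random variable with $P(\tau>s)=\alpha^s$ for $s>0$. With $\Phi$ the standard normal distribution function, set
$$N=n+\frac1{1-\alpha},\qquad \Psi(v)=E\,\Phi\big(-v\sqrt{n+\tau}\big),\qquad \Gamma=\sup_{v>0}v\Psi(v). \tag{5}$$
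The number $N$ acts as an effective sample size.

**Lemma 4.2** *Let $N\ge4$. The following hold with an absolute constant $C$.*

*(a) For distinct $p,u\in(0,1)$, put $d=|p-u|$ and $v=d/\sigma_p$. Then*
$$d\,|\bar e(p,u)-\Psi(v)|\le C/N,\qquad (1-\alpha)\,d\,|e_n(p,u)-\Psi(v)|\le C/N .$$

*(b) We have $v^2\Psi(v)\le C/N$ for all $v>0$. The supremum in (5) is attained at some $v^*$, and*
$$\Phi(-1)N^{-1/2}\le\Gamma\le v^*\le CN^{-1/2}.$$

**Proof.** The function $f(s)=\Phi(-v\sqrt s)$ is decreasing and convex, and $v|f'(s)|\le s^{-3/2}$. Also $E\tau\le1/(1-\alpha)$.

(a) We use Nagaev's inequality [13]. For a standardized sum of $s$ i.i.d. variables with variance $\sigma^2$ and third absolute central moment $\beta_3$, the distribution function at $y$ differs from $\Phi(y)$ by at most $C\beta_3\sigma^{-3}s^{-1/2}(1+|y|)^{-3}$. Here $\beta_3\le\sigma_p^2$, so for $s\ge1$,
$$d\,|e_s(p,u)-f(s)|\le C\,\frac{v}{\sqrt s\,(1+v\sqrt s)^3}.$$
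The fraction decreases in $s$, is at most $1/s$, and has integral one over $(0,\infty)$. Since $d\le\min\{1,v\}$, the numbers $d(f(s)-f(s+1))$, $s\ge0$, have sum at most $1/2$ and are at most $s^{-3/2}$ for $s\ge1$. Consequently
$$a_s:=d\sup_{s\le s'\le s+1}|e_s(p,u)-f(s')|$$
satisfies $\sum_{s\ge0}a_s\le C$, and $a_s\le C/s$ for $s\ge1$.

Since $P(\lfloor\tau\rfloor=t)=(1-\alpha)\alpha^t$, the first expression in (a) is at most
$$(1-\alpha)\sum_t\alpha^ta_{n+t}\le C\min\{1-\alpha,1/n\}\le2C/N .$$
The second bound is immediate if $1-\alpha\le2/N$. Otherwise $n\ge N/2$, and it follows from $d|e_n(p,u)-\Psi(v)|\le a_n+n^{-3/2}E\tau$.

(b) If $n\ge N/2$, then $v^2\Psi(v)\le v^2f(n)\le C/n$. Otherwise $1-\alpha\le2/N\le1/2$, so the density of $\tau$ is at most $2(1-\alpha)$. In that case use $v^2\int_0^\infty f(s)\,ds=1/2$.

Thus $v\Psi(v)$ vanishes at zero and at infinity, and has a maximizer $v^*$. Jensen's inequality gives $\Psi(v)\ge\Phi(-v\sqrt N)$, hence the lower bound on $\Gamma$. The remaining bounds follow from $\Gamma\le\min\{v^*,C/(Nv^*)\}$. ∎

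## 5. Estimation and control

We begin with the recursion of [11]. We use the empirical law in place of a projected density, impose no cap on orders, and start from $V_0(I)=\bar hI$. For $t\ge1$ let
$$H_t(y)=cy+\frac1t\sum_{i=0}^{t-1}\Big[h(y-D_i)^++b(D_i-y)^++\alpha V_{t-1}((y-D_i)^+)\Big],$$
$$V_t(I)=\min_{y\ge I}H_t(y)-cI. \tag{6}$$
We write $\|\cdot\|_\infty$ for the supremum norm on $[0,\infty)$. It dominates the weighted norm of [11].

**Theorem 5.1** *Let $F$ be any demand law with finite mean.*

*(a) The function $H_t$ has a smallest minimizer $K_t$, and $y=I\vee K_t$ attains the minimum in (6).*

*(b) For every $t\ge1$,*
$$\frac h3\cdot\frac{\varepsilon_t+\alpha^t\mu}{(1-\alpha)^2}\ \le\ E\|V_t-V^*\|_\infty\ \le\ 49(b+2h)\,\frac{\varepsilon_t+\alpha^t\mu}{(1-\alpha)^2}.$$

*(c) Almost surely, $\|V_t-V^*\|_\infty\to0$, the sequence $(K_t)$ is bounded, and each of its accumulation points is an optimal base-stock level.*

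Thus the recursion estimates the whole value function at the rate at which the sample mean estimates $\mu$. Finite variance gives the rate $t^{-1/2}$.

We next construct policies that operate while the data arrive. A *proposal* for period $t$ is a function $\xi_t:[0,\infty)\to[0,1]$, jointly measurable in $z$ and the information available at the start of that period. Given proposals, define
$$x_0=\xi_0,\qquad x_{t+1}(z)=\begin{cases}\xi_{t+1}(z),&z<D_t,\\ x_t(z),&z\ge D_t,\end{cases}\qquad Z_t=\int_0^\infty x_t(z)\,dz. \tag{7}$$
If $Z_0<\infty$, then all $Z_t$ are finite, and the *layered policy* is $Y_t=I_t\vee Z_t$. The function $x_t$ is revised only on an interval of length $D_t$. Hence $Z_{t+1}\ge Z_t-D_t$, and from an empty start $Y_t=Z_t$ for all $t$.

**Theorem 5.2** *Let $K_t\in[0,\infty)$ be any levels such that $K_t$ is known at the start of period $t$. Let $\gamma$ be the layered policy with $\xi_0=0$ and $\xi_{t+1}(z)=1\{z<K_t\}$. Then, for every $F$ with finite mean, every $I\ge0$ and every integer $T\ge0$,*
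$$V(\gamma,I)-V^*(I)\le(b-c)K^*+\alpha\sum_{t\ge0}\alpha^tE\Delta(K_t),$$
$$\sum_{t=0}^{T}E\Delta(Z_t)\le(b-c)K^*+\sum_{t=0}^{T-1}E\Delta(K_t).$$

The quantity $E\Delta(K_t)$ is a one-period newsvendor regret, with underage cost $b-c$ and overage cost $h+(1-\alpha)c$. Every bound for it, such as those in [3], therefore transfers to the system with carry-over with no multiplicative loss. The additive term cannot be reduced: equality holds when demand is constant, $K_t=K^*$ and $I=0$.

To describe the minimax policy, consider pairs of integers $(t,k)$ with $t\ge0$ and $0\le k\le n+t$. Put $m_{0,k}=\binom nk$, and for $t\ge1$ put $m_{t,k}=\binom{n+t-1}{k-1}$, which is zero when $k=0$. For each $p\in[0,1]$,
$$P_p(t,k)=\frac{(1-\alpha)\alpha^t}{1-\alpha+\alpha p}\,m_{t,k}\,p^k(1-p)^{n+t-k}$$
is a probability distribution on these pairs.

A *rule* is an array $\phi=(\phi_{t,k})$ with entries in $[0,1]$. Its risk is
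$$r_\phi(p)=\kappa\sum_{t,k}P_p(t,k)\,\ell(p,\phi_{t,k}).$$
It is a *threshold rule* if $\phi_{t,k}=\min\{1,(k-a_t)^+\}$ for some real numbers $a_t$.

Let $k_t(z)$ be the number of demands among $D_{-n},\dots,D_{t-1}$ that exceed $z$. We denote by $\gamma^\phi$ the layered policy with proposals
$$\xi_t(z)=\phi_{t,k_t(z)}\,1\{z<M\}.$$
Finally, for a finitely supported probability $\pi$ on $(0,1)$, let
$$\mathcal B(\pi)=\kappa\sum_{t,k}\min\left\{\int\frac{(\theta-p)^+}{w(p)}P_p(t,k)\,\pi(dp),\ \int\frac{(p-\theta)^+}{w(p)}P_p(t,k)\,\pi(dp)\right\}.$$

**Theorem 5.3** *Let $0\le\alpha<1$ and $n\ge0$, and let $(M,w)$ be as in Section 2.*

*(a) The minimax regret over all policies is*
$$\Lambda^*=\min_\phi\ \sup_{0<p<1}\frac{r_\phi(p)}{w(p)}=\sup_\pi\mathcal B(\pi). \tag{8}$$

*(b) If $\Lambda^*<\infty$, there is a threshold rule $\phi$ whose deterministic policy $\gamma^\phi$ satisfies $\Lambda(\gamma^\phi)=\Lambda^*$. The value is finite in case (A), and in case (R) when $c>0$.*

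*(c) The value $\Lambda^*$ is unchanged if (2) is required only for $I=0$ and for those laws in $\mathcal F_M$ that have a bounded, compactly supported density.*

The thresholds in (b) come from the optimization problem (8). The following policy needs no optimization. Let
$$\hat K_t=\min\{z\ge0:k_t(z)\le\theta(n+t)\}$$
be the empirical quantile. Let $\hat\gamma$ be the layered policy with $\xi_{t+1}(z)=1\{z<\hat K_t\}$, started from $\xi_0(z)=1\{z<\hat K_0\}$ if $n\theta\ge1$, and from $\xi_0=0$ otherwise.

**Theorem 5.4** *(a) Consider case (A), or case (R) with $c>0$. If $N\ge4$, then both $\Lambda^*$ and $\Lambda(\hat\gamma)$ equal*
$$\frac{\kappa\sqrt{\theta(1-\theta)}}{w(\theta)}\,\Gamma+O(1/N),$$
*where $N$ and $\Gamma$ are given by (5) and the implied constant depends only on $b,c,h$.*

*(b) If $n=0$ and $\alpha>0$, then $\Gamma=\tfrac12\sqrt{(5\sqrt5-11)\log(1/\alpha)}$.*

*(c) For every $F$ with finite mean, the levels $Z_t$ of $\hat\gamma$ satisfy $E\Delta(Z_t)\to0$.*

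By Lemma 4.2(b), the leading term in (a) has order $N^{-1/2}$. Parts (a) and (b), together with Theorem 5.3(c), give (1). In case (A) with $n=0$ they give, as $\alpha\uparrow1$,
$$\inf_\gamma\sup_{F\in\mathcal F_M,\,I\ge0}\big[V(\gamma,I)-V^*(I)\big]=M\left[\frac{\sqrt{5\sqrt5-11}}2\sqrt{\frac{h(b-c)}{1-\alpha}}+O(1)\right].$$

**Remark 5.5** The usual policy $Y_t=I_t\vee\hat K_t$ does not satisfy (1). Take $n=0$, $I=0$, and Bernoulli demand with parameter $p<\theta$, so that $V^*(0)=bp/(1-\alpha)$. If $D_0=1$, this policy buys one unit and holds it until the next demand. Its excess cost is therefore at least $p\alpha\kappa(\theta-p)/(1-\alpha+\alpha p)$. Letting $p\downarrow0$ shows that its worst-case ratio is at least $1+\alpha\kappa\theta/b\ge1+\alpha h/b$.

## 6. Proofs

### 6.1 Proof of Theorem 5.1

(a) We show by induction that $V_t(I)+cI$ is convex and nondecreasing, and that
$$V_t(I)=\bar hI-\bar h\sum_{j=1}^t\alpha^{t-j}\bar D_j\qquad\text{for all large }I. \tag{9}$$
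This holds for $t=0$. If it holds for $t-1$, then each summand of $H_t$ is convex in $y$, because $-b\le h-\alpha c$. Since $h+\alpha\bar h=\bar h$, for large $y$ we have
$$H_t(y)=(c+\bar h)y-\bar h\sum_{j=1}^t\alpha^{t-j}\bar D_j .$$
Thus $K_t$ exists and $V_t(I)+cI=H_t(I\vee K_t)$, which completes the induction.

(b) Every policy has $I_{t+1}\ge I-S_{t+1}$. Using this for the lower bound, and the policy that never orders for the upper bound, we get
$$0\le V^*(I)-\bar hI+\frac{\bar h\mu}{1-\alpha}\le(h+b)\sum_{t\ge0}\alpha^tE(S_{t+1}-I)^+. \tag{10}$$
The right side tends to zero as $I\to\infty$. Never ordering also gives $V^*(I)\le\bar hI+b\mu/(1-\alpha)$. With $L=b+2\bar h$, it follows that $\|V_0-V^*\|_\infty\le L\mu/(1-\alpha)$.

*Upper bound.* The slope bounds for $V^*$ show that $f_y$ is convex with slopes in $[-\bar h,b]$. Hence $f_y(s)=(b+\bar h)g(s)-\bar hs$ for some $g\in\mathcal C$. By (4) and (6),
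$$\|V_t-V^*\|_\infty\le\|H_t-H\|_\infty\le\alpha\|V_{t-1}-V^*\|_\infty+L\delta_t. \tag{11}$$
Iterating and applying Lemma 4.1 gives
$$E\|V_t-V^*\|_\infty\le\frac L{1-\alpha}\big(\alpha^t\mu+8\Sigma\big),\qquad \Sigma=(1-\alpha)\sum_{j=1}^t\alpha^{t-j}\varepsilon_j .$$

For $j\le\alpha/(1-\alpha)$ we have $\alpha^{-j}\le3$ and $\varepsilon_j\le2\mu$. These indices contribute at most $6\alpha^t\mu$ to $\Sigma$. The other indices satisfy $2j>1/(1-\alpha)$. Jensen's inequality gives $j\varepsilon_j\le t\varepsilon_t$, so for them
$$\varepsilon_j\le\big(1+2(1-\alpha)(t-j)\big)\varepsilon_t .$$
They contribute at most $3\varepsilon_t$. Since $L\le(b+2h)/(1-\alpha)$, the upper bound follows.

*Lower bound.* Letting $I\to\infty$ in (9) and (10) yields
$$\|V_t-V^*\|_\infty\ge\frac h{(1-\alpha)^2}\Big|(1-\alpha)\sum_{j=1}^t\alpha^{t-j}\bar D_j-\mu\Big| .$$
By exchangeability, $E[\bar D_j\mid\bar D_t]=\bar D_t$ for $j\le t$. The mean of the absolute value is therefore at least
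$$E\big|(1-\alpha^t)\bar D_t-\mu\big|\ge\max\{\varepsilon_t-\alpha^t\mu,\ \alpha^t\mu\}\ge\tfrac13(\varepsilon_t+\alpha^t\mu).$$

(c) By Lemma 4.1 and (11), both $\|V_t-V^*\|_\infty$ and $\|H_t-H\|_\infty$ tend to zero almost surely. By (4),
$$\Delta(K_t)\le H(K_t)-H(K^*)\le2\|H_t-H\|_\infty\to0 .$$
Since $\Delta$ is continuous and tends to infinity, the claim follows from Lemma 3.1(b). ∎

### 6.2 Proof of Theorem 5.2

We first derive two bounds that hold for every layered policy. Fix $z$ and write $p=\bar F(z)$. Put $J_0=1$ and $J_s=1\{D_{s-1}>z\}$ for $s\ge1$.

The events $\{J_s=1,\ D_s\le z,\dots,D_{t-1}\le z\}$, for $0\le s\le t$, form a partition. On the event with index $s$, (7) gives $x_t(z)=\xi_s(z)$. Moreover, $(J_s,\xi_s(z))$ is independent of $D_s,\dots,D_{t-1}$. Lemma 3.2 and Tonelli's theorem now give
$$E\Delta(Z_t)\le\kappa\int_0^\infty\sum_{s=0}^t(1-p)^{t-s}E\big[J_s\,\ell(p,\xi_s(z))\big]\,dz. \tag{12}$$
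Summing over $t$ and using Lemma 3.1(c), we obtain
$$R(\gamma,F,I)\le\kappa\int_0^\infty\frac{1-\alpha}{1-\alpha+\alpha p}\sum_{s\ge0}\alpha^sE\big[J_s\,\ell(p,\xi_s(z))\big]\,dz. \tag{13}$$

For the proposals of the theorem, the expectation with $s=0$ is $(p-\theta)^+$. For $s\ge1$, the level $K_{s-1}$ is independent of $D_{s-1}$, so
$$E\big[J_s\,\ell(p,\xi_s(z))\big]=p\,E\,\ell\big(p,1\{z<K_{s-1}\}\big). \tag{14}$$
Layers with $p=0$ contribute nothing. For $p>0$ we have
$$\frac p{1-\alpha+\alpha p}\le1,\qquad \sum_{i\ge0}p(1-p)^i=1,\qquad \frac{\kappa(p-\theta)^+}p\le(b-c)1\{z<K^*\}.$$
Insert these into (13), and into the sum of (12) over $t\le T$. The equality case of Lemma 3.2 gives both assertions. ∎

### 6.3 Proof of Theorem 5.3

Write $\lambda_0$ for the middle expression in (8).

**Step 1: duality.** The set of rules is convex, and compact in the product topology. Since $\sum_kP_p(t,k)\le\alpha^t$, the risk $r_\phi(p)$ is continuous in $\phi$ and in $p\in[0,1]$.

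Fan's minimax theorem [4] allows a minimum over a compact convex set to be interchanged with a supremum over a convex set, for a real function that is affine in each variable and continuous in the first. Applied to $\int(r_\phi/w)\,d\pi$, it shows that the minimum defining $\lambda_0$ is attained and that
$$\lambda_0=\sup_\pi\min_\phi\int\frac{r_\phi}w\,d\pi=\sup_\pi\mathcal B(\pi).$$
The last equality comes from minimizing over each $\phi_{t,k}$ separately.

The rule $\phi\equiv0$ has risk $\kappa(p-\theta)^+\le(b-c)p$. Hence $\lambda_0<\infty$ in case (A), and also in case (R) with $c>0$, where $w(p)\ge cp$.

**Step 2: thresholds.** This is the monotone likelihood ratio argument of [6]. Given $\phi$, choose by continuity a threshold rule $\phi'$ such that
$$\sum_kP_\theta(t,k)(\phi'_{t,k}-\phi_{t,k})=0\qquad\text{for every }t .$$
Fix $t$ and let $j=\lceil a_t\rceil$. The difference $\phi'_{t,k}-\phi_{t,k}$ is nonpositive for $k<j$ and nonnegative for $k>j$.

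For $0<p<1$ we have $P_p(t,k)=\chi\,\varrho^kP_\theta(t,k)$, where $\chi>0$ does not depend on $k$ and $\varrho=p(1-\theta)/(\theta(1-p))$. The contribution of $t$ to $r_{\phi'}(p)-r_\phi(p)$ is therefore
$$\kappa\chi\sum_k(\theta-p)(\varrho^k-\varrho^j)P_\theta(t,k)(\phi'_{t,k}-\phi_{t,k}).$$
Every term is nonpositive, because $\varrho-1$ has the sign of $p-\theta$. Thus some minimizing rule is a threshold rule.

**Step 3: upper bound.** Suppose $\lambda_0<\infty$, and let $\phi$ be a minimizing threshold rule. By continuity, $r_\phi\le\lambda_0w$ on $[0,1]$.

If $M=\infty$, this gives $\kappa\theta\phi_{0,0}=r_\phi(0)=0$, so $\xi_0$ has bounded support. Thus $Z_0<\infty$ for every $M$, and $\gamma^\phi$ is well defined.

For $z<M$ and $p=\bar F(z)$,
$$E\big[J_s\,\ell(p,\xi_s(z))\big]=\sum_km_{s,k}\,p^k(1-p)^{n+s-k}\,\ell(p,\phi_{s,k}).$$
For $z\ge M$ the left side is zero. Hence (13) gives
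$$R(\gamma^\phi,F,I)\le\int_0^Mr_\phi(\bar F(z))\,dz\le\lambda_0\|F\|_w$$
for all $F\in\mathcal F_M$ and $I\ge0$.

**Step 4: reduction of an arbitrary policy.** Suppose $\gamma$ satisfies (2) with a finite $\lambda$, for $I=0$ and for the laws in part (c). We prove that $\lambda\ge\mathcal B(\pi)$ for every $\pi$. Together with Steps 1–3, this proves the theorem.

Let $M_0=M$ if $M<\infty$, and $M_0=1$ otherwise. For $0<\eta<1/2$, let $F_{p,\eta}$ be the law of
$$D_t=M_0\big[(1-\eta)\omega_t+\eta\zeta_t\big],$$
where $\omega_t$ is Bernoulli with parameter $p$, $\zeta_t$ is uniform on $[0,1]$, and all these variables are independent. This law has a bounded density on $[0,M_0]$, and its tail function equals $p$ on $[\eta M_0,(1-\eta)M_0]$. In particular,
$$\|F_{p,\eta}\|_w\le M_0\big(w(p)+2\eta\max w\big).$$

Run $\gamma$ from $I=0$ and put $X_t=\min\{1,\,Y_t/M_0+t\eta\}$. If $\omega_t=0$, then $Y_{t+1}\ge Y_t-\eta M_0$, so $X_{t+1}\ge X_t$. Since $0\le\ell\le1$ and $\ell$ is affine and 1-Lipschitz in its second argument, the equality case of Lemma 3.2 gives
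$$\Delta(Y_t)\ge\kappa M_0\big[\ell(p,X_t)-(t+2)\eta\big].$$

For a binary word $\omega$ of length $n+t$, let $x(\omega)$ be the mean of $X_t$ over the $\zeta_i$ and the seed, with $(\omega_{-n},\dots,\omega_{t-1})$ fixed at $\omega$. This number does not depend on $p$. Appending a zero cannot decrease it:
$$x(\omega0)\ge x(\omega). \tag{15}$$
Let $k(\omega)$ be the number of ones in $\omega$, and define
$$\rho(p)=\kappa(1-\alpha)\sum_{t\ge0}\alpha^t\sum_{\omega\in\{0,1\}^{n+t}}p^{k(\omega)}(1-p)^{n+t-k(\omega)}\,\ell(p,x(\omega)).$$
By Lemma 3.1, $R(\gamma,F,0)=(1-\alpha)\sum_t\alpha^tE\Delta(Y_t)$. Consequently
$$\rho(p)\le\lambda w(p)+C'\eta, \tag{16}$$
where $C'$ depends on neither $p$ nor $\eta$.

**Step 5: runs without demand.** Call a word of length $n+t$ a *root* if $t=0$, or if $t\ge1$ and it ends in 1. Every word of length at least $n$ is uniquely a root followed by a run of zeros. There are $m_{t,k}$ roots of length $n+t$ with $k$ ones.

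Fix such a root $\omega$. Let $x_i$ be the value of $x$ at $\omega$ followed by $i$ zeros, and put
$$A_i=\int\frac{(\theta-p)^+}{w(p)}p^k(1-p)^{n+t-k+i}\,\pi(dp),\qquad A_i'=\int\frac{(p-\theta)^+}{w(p)}p^k(1-p)^{n+t-k+i}\,\pi(dp).$$
The words with this root contribute to $\int(\rho/w)\,d\pi$ the amount
$$\kappa(1-\alpha)\alpha^t\sum_{i\ge0}\alpha^i\big[A_ix_i+A_i'(1-x_i)\big]. \tag{17}$$

The sequence $A_i/(1-\theta)^i$ is nondecreasing, and $A_i'/(1-\theta)^i$ is nonincreasing. So once $A_i>A_i'$ holds, it holds for all larger $i$. Let $\bar x$ be the value of $x_i$ at the first such index, and let $\bar x=1$ if there is none. By (15), the sequence $x_i$ is nondecreasing, and hence
$$(A_i-A_i')(x_i-\bar x)\ge0\qquad\text{for all }i .$$
Replacing every $x_i$ by $\bar x$ therefore does not increase (17). It follows that (17) is at least
$$\kappa(1-\alpha)\alpha^t\min\Big\{\sum_i\alpha^iA_i,\ \sum_i\alpha^iA_i'\Big\}.$$

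Now use $\sum_i\alpha^i(1-p)^i=1/(1-\alpha+\alpha p)$ and sum over all roots. This gives $\int(\rho/w)\,d\pi\ge\mathcal B(\pi)$. By (16),
$$\mathcal B(\pi)\le\lambda+C'\eta\int\frac{d\pi}w .$$
The last integral is finite, since $\pi$ has finite support in $(0,1)$. Letting $\eta\downarrow0$ completes the proof. ∎

### 6.4 Proof of Theorem 5.4

(a) Constants in this proof depend only on $b,c,h$. We have $\theta\ge h/(b+h)$ and $1-\theta\ge(b-c)/(b+h)$. In both cases of the theorem, $w$ is Lipschitz and $w(p)\ge p/C$, uniformly in $\alpha$.

*Upper bound.* We have $z<\hat K_t$ exactly when $k_t(z)>\theta(n+t)$. By (13) and (14), $R(\hat\gamma,F,I)\le\int_0^M\hat r(\bar F(z))\,dz$, where
$$\hat r(p)=\kappa|p-\theta|\big[\beta e'+(1-\beta)\bar e(p,\theta)\big],\qquad \beta=\frac{1-\alpha}{1-\alpha+\alpha p}.$$
Here $e'=e_n(p,\theta)$ if $n\theta\ge1$, and $e'=1\{p>\theta\}$ otherwise. By continuity it suffices to bound $\hat r/w$ on $(0,1)\setminus\{\theta\}$. We will use $\beta\le(1-\alpha)/p$ and $1-\alpha\le(n+1)/N$.

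Suppose first that $p\le\theta/6$. With $j=\lfloor\theta s\rfloor+1$,
$$e_s(p,\theta)\le\binom sjp^j\le(3p/\theta)^j\le2^{-\theta s}(6p/\theta)^j .$$
We always have $j\ge1$, and $j\ge2$ when $s\theta\ge1$. Hence both $\bar e(p,\theta)$ and $\beta e'$ are at most $C(1-\alpha)2^{-\theta n}p$. This gives $\hat r(p)/w(p)\le C/N$.

Now suppose that $p>\theta/6$, so that $\beta\le C(1-\alpha)$. Put $v=|p-\theta|/\sigma_p$. Lemma 4.2(a) gives
$$\hat r(p)\le\kappa\sigma_p\,v\Psi(v)+C/N .$$
When $n\theta<1$, the term containing $e'$ is covered instead by $1-\alpha\le C/N$. In this range of $p$,
$$\Big|\frac{\sigma_p}{w(p)}-\frac{\sigma_\theta}{w(\theta)}\Big|\le C|p-\theta|\le Cv .$$
Since $v^2\Psi(v)\le C/N$ by Lemma 4.2(b), we conclude that
$$\Lambda(\hat\gamma)\le\frac{\kappa\sigma_\theta}{w(\theta)}\Gamma+\frac CN .$$

*Lower bound.* Let $d=\sigma_\theta v^*$, which is $O(N^{-1/2})$. We may assume that $N$ exceeds a large constant, since otherwise the bound follows from $\Lambda^*\ge0$.

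Let $F_\pm$ be the laws on $\{0,M_0\}$ with mass $p_\pm=\theta\pm d$ at $M_0$, where $M_0$ is as in Section 6.3. For any policy started at zero, put $X_t=\min\{1,Y_t/M_0\}$. Lemmas 3.1 and 3.2 give
$$\Lambda(\gamma)\big(w(p_-)+w(p_+)\big)\ge\kappa d\,(1-\alpha)\sum_t\alpha^t\big[E_-X_t+E_+(1-X_t)\big].$$
Each bracket is the sum of the two error probabilities of a randomized test based on $n+t$ observations. It is minimized by the likelihood ratio test, which selects $p_+$ when the number of positive demands exceeds $u(n+t)$, where
$$u=\log\frac{1-p_-}{1-p_+}\Big/\log\frac{p_+(1-p_-)}{p_-(1-p_+)}=\theta+O(d^2).$$
The right side is therefore at least $\kappa d\,[\bar e(p_-,u)+\bar e(p_+,u)]$.

We have $|p_\pm-u|=d(1+O(d))$, so $|p_\pm-u|/\sigma_{p_\pm}=v^*(1+O(d))$. Since $|v\Psi'(v)|\le1$, Lemma 4.2(a) yields
$$d\,\bar e(p_\pm,u)=d\,\Psi(v^*)+O(d^2+1/N)=\sigma_\theta\Gamma+O(1/N).$$
Finally, $w(p_\pm)=w(\theta)+O(d)$ and $d\,\Gamma=O(1/N)$. Thus every policy satisfies $\Lambda(\gamma)\ge\kappa\sigma_\theta\Gamma/w(\theta)-C/N$.

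(b) Let $a=\log(1/\alpha)$. Integration by parts gives $\Psi(v)=(1-g)/2$, where $g=v/\sqrt{v^2+2a}\in(0,1)$. Hence
$$\big(v\Psi(v)\big)^2=\frac a2\cdot\frac{g^2(1-g)}{1+g}.$$
The maximum is attained where $g^2+g=1$. There the last fraction equals $g^5=(5\sqrt5-11)/2$.

(c) By (14), the integrand in (12) is
$$|p-\theta|\Big[(1-p)^te'+\sum_{s=0}^{t-1}p(1-p)^{t-1-s}e_{n+s}(p,\theta)\Big].$$
The weights in the bracket sum to one. Markov's inequality gives $e_s(p,\theta)\le p/\theta$ for $p<\theta$, so in all cases the integrand is at most $p=\bar F(z)$, which is integrable. For each $p$, the integrand tends to zero by the law of large numbers. Dominated convergence finishes the proof. ∎

## 7. Concluding remarks

For the inventory model of [11], a finite mean suffices both to estimate the value function uniformly and to learn an optimal base-stock level. The worst-case cost of learning while ordering is exactly the value of a one-sided testing problem for a Bernoulli parameter, and a layered policy attains it whenever it is finite.

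Formula (8) is variational. We do not give the optimal thresholds in closed form, and we do not claim that the exact minimax policy converges to an optimal base-stock rule. The explicit policy $\hat\gamma$ does converge, in the sense of Theorem 5.4(c), and it is minimax up to $O(1/N)$ in the cases of Theorem 5.4(a). Our lower bound ranges over all bounded, compactly supported densities in the class, so a manager who knows a particular envelope may do better.

The proofs use i.i.d. demand, linear costs, immediate delivery and observation of the full demand. The exact minimax regret with censored sales or a positive lead time is not addressed here.
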